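# Generalized weak rigidity: Finite-time collisions and the limit of almost global convergence in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the gradient law on squared distances and cosines converges almost globally, for planar, minimally infinitesimally rigid formations with at least one angle constraint. The errors may carry any analytic, barrier-free penalties with positive second derivative. Convergence is almost global exactly for three agents with either two angles and no distance, or two distances and a right angle. In every other case an open set of initial formations fails, and outside a special four-agent family it fails by a collision in finite time. Two further results hold for quadratic penalties. First, collisions occur from an open set for every connected constraint set that has an angle and at least four agents, and for almost every desired formation. Second, consider minimally infinitesimally rigid formations with at most one distance, bounded degree, and uniformly nondegenerate gains and desired values. For these, agents placed independently and uniformly in the unit square avoid collision with a probability exponentially small in their number.

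## I. Introduction

A standard way to stabilize a rigid formation is to let the agents descend a sum of constraint errors [3]. With distance constraints this gives local stability [4], and suitable potentials give almost global stability for triangulated formations of any size [5]. Obstructions are known for some directed sensing graphs with cycles [10].

The generalized weak rigidity theory of Kwon and Ahn [1] allows any mixture of distances and unsigned angles. They prove local exponential stability for $n$ agents. Extending [2], they also state almost global exponential stability for three agents in the plane. A related angle-only law is locally stable by [7]. The recent comparison in [8] still describes the guarantee for unsigned distance–angle feedback as local in general and almost global for three agents. The stronger guarantees in [8], [9] concern other controllers, which use communication.

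A cosine is undefined when a side of its angle has length zero, and [1], [2] assume that this does not happen. The bearing-only analysis of [6] makes a similar assumption and displays one colliding trajectory. The assumption looks mild, because two planar agents coincide only in codimension two. However, an angle error turns a short side much faster than anything changes its length. The direction of the side locks, and a single inequality then decides whether its two agents meet.

We use this mechanism to settle how far the planar three-agent result of [1] extends. The contributions below concern constraint sets with at least one angle, and the penalties of Definition 1.

First, no minimally rigid formation of four or more agents is almost globally stabilized, whatever the desired shape and the penalties (Theorem 1). Rigidity here is infinitesimal. Second, for quadratic penalties and almost every desired shape, redundant constraints do not help (Theorem 2). Third, for large minimally rigid formations with at most one distance, quadratic penalties and uniformly bounded local data, collision is overwhelmingly likely (Theorem 3). Fourth, we classify the three-agent formations (Theorem 4). Without the no-collision assumption, the conclusion of [1, Theorem 5] survives only for two angles alone, and for two distances with a right angle.

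Several tools are borrowed. Resolving a collision in polar coordinates is classical in celestial mechanics [11]. The angle graph appears in [13], and the dependence of angles around a polygon in [12]. Theorem 3 uses a Peierls-type count of connected sets. Lemma 7 combines the area equation in [2] with the device of testing the stress matrix on the desired formation [14], [1].

Section II fixes notation, and Section III develops collision criteria. Sections IV and V apply them to $n$ agents and to three agents. Section VI gives examples, and Section VII concludes.

## II. Preliminary

Agent $i\in\{1,\dots,n\}$ has position $p_i\in\mathbb R^2$, and $z_{ij}=p_i-p_j$. A pair $ij$ in the edge set $\mathcal E$ of $\mathcal G$ constrains $\|z_{ij}\|^2$. A triple $(k,i,j)=(k,j,i)\in\mathcal A$ constrains the cosine of the angle at $k$ between $i$ and $j$. We denote these functions by $f_c$, $c\in\mathcal E\cup\mathcal A$, and their Jacobian by $R_W$.

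Following [1], a framework $(\mathcal G,\mathcal A,p^*)$ is *generalized infinitesimally weakly rigid* (GIWR) if the kernel of $R_W(p^*)$ is spanned by translations and rotations, together with scalings when $\mathcal E=\emptyset$. Equivalently, the rank is $2n-3$, or $2n-4$ when $\mathcal E=\emptyset$. The framework is *minimally GIWR* if, in addition, the rows are independent.

Throughout, the desired positions $p_i^*$ are distinct and the constrained desired angles lie in $(0,\pi)$. The latter is automatic when the rows are independent.

**Definition 1 (Admissible penalty).** A penalty $\phi_c$ is *admissible* if it is real analytic near the range of $f_c$, namely $[0,\infty)$ or $[-1,1]$, has $\phi_c''>0$ on that range, and attains the minimum value $0$ at $f_c(p^*)$. It is *quadratic* if $\phi_c(s)=\frac{w_c}{2}(s-f_c(p^*))^2$ with a gain $w_c>0$. For an absent constraint we put $\phi_c=0$.

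With admissible penalties, we study
$$\dot p=-\nabla V(p),\qquad V(p)=\sum_c\phi_c(f_c(p)).\tag{1}$$
Quadratic penalties with unit gains give the law of [1].

The pairs $ki$ and $kj$ are the *legs* of the angle $(k,i,j)$. System (1) is defined on the set $\chi$ where all legs have positive length. Since $\dot V=-\|\dot p\|^2$,
$$\int_s^t\|\dot p\|\le\sqrt{(t-s)V(p(0))}.\tag{2}$$
A solution with a finite lifetime therefore tends to a point at which some leg has length zero. We call this a *collision*.

Let $\mathcal P^*=\{p\in\chi:V(p)=0\}$. System (1) is *almost globally convergent* if, for almost every $p(0)$, the solution exists for all $t\ge0$ and tends to a point of $\mathcal P^*$. Thus any formation that satisfies the constraints counts as a success.

We use three graphs.

- The *sensing graph* joins two agents if they occur in a common constraint.
- The *leg graph* has the agents as vertices and the legs as edges.
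- The *angle graph* $\Gamma$ has the legs as vertices, and each angle joins its two legs. A *leaf* is a leg that belongs to exactly one angle.

The *partners* of a pair $ij$ form the set
$$P(ij)=\{m:(i,j,m)\in\mathcal A\text{ or }(j,i,m)\in\mathcal A\}.$$
Thus $ij$ is a leg exactly when $P(ij)\neq\emptyset$. For distinct agents, put
$$Q(ab,l)=(P(al)\cup P(bl))\setminus\{a,b\},\qquad H_{ij}^m(s)=\phi_{ijm}(s)+\phi_{jim}(-s).$$
If $m\notin P(ij)$, then $H_{ij}^m=0$. Otherwise $H_{ij}^m$ has positive second derivative, and its derivative is negative at $-1$ and positive at $1$.

A set $T$ of three agents is an *isolated triangle* if it carries an angle constraint and no leg joins it to another agent. Distance constraints may leave $T$.

## III. Collision sinks

### A. Equations of motion near a collision

Fix a leg $ab$, and let $N$ be the set of other agents that share a constraint with $a$ or $b$. Write
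$$p_a=x-\tfrac r2u(\alpha),\quad p_b=x+\tfrac r2u(\alpha),\quad u(\alpha)=(\cos\alpha,\sin\alpha)^\top,\quad y=(x,(p_m)_{m\in N}).$$
Let $W(y,r,\alpha)$ be the sum of the penalties that involve $a$ or $b$. The unit vector along $ab$ is $u(\alpha)$, so $W$ extends analytically to $r=0$ whenever the points of $y$ are distinct. System (1) gives
$$\dot r=-2\,\partial_rW,\qquad \dot\alpha=-2r^{-2}\,\partial_\alpha W.\tag{3}$$

**Definition 2 (Sink).** A *sink* of $ab$ is a pair $(y^\circ,\alpha^\circ)$, with the points of $y^\circ$ distinct, such that
$$\partial_\alpha W=0,\qquad\partial_\alpha^2W>0,\qquad\partial_rW>0\qquad\text{at }(y^\circ,0,\alpha^\circ).$$

Given a sink, continuity provides an arc $J=[\alpha_-,\alpha_+]$ around $\alpha^\circ$ and a number $0<\delta\le|J|$ such that
$$\partial_rW>\delta\ \text{ on }J,\qquad \partial_\alpha W<0\ \text{ at }\alpha_-,\qquad\partial_\alpha W>0\ \text{ at }\alpha_+,\tag{4}$$
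whenever $0\le r\le\delta$ and each point of $y$ is within $2\delta$ of its counterpart in $y^\circ$. Any smaller $\delta$ also works.

For $0<\tau\le1$, call $ab$ *$\tau$-primed* if initially $0<r<\delta\tau$, $\alpha$ is interior to $J$, and each point of $y$ is at distance less than $\delta$ from its counterpart.

**Lemma 1.** *If $ab$ is $\tau$-primed and the solution exists on $[0,\tau]$, then some agent of $N\cup\{a,b\}$ moves farther than $\delta$ from its initial position during $[0,\tau]$. Consequently, a sink yields a nonempty open set of initial formations that collide.*

*Proof.* Suppose that no such agent moves that far. Then each point of $y$ stays within $2\delta$ of its counterpart. By (3) and (4), $\alpha$ cannot leave $J$, and $\dot r<-2\delta$. Hence $r$ reaches zero before time $\tau$, a contradiction.

The function $V$ is bounded on bounded subsets of $\chi$. For small $\tau$, (2) therefore forbids a displacement of $\delta$ from any $\tau$-primed formation in a fixed large ball. All these formations collide. ∎

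### B. Sufficient conditions for a sink

Write $p_m=x+\rho_mu(\alpha_m)$ and $s_m=\cos(\alpha-\alpha_m)$ for $m\in N$. Up to terms independent of $\alpha$, the function $W(y,0,\alpha)$ equals
$$G(\alpha)=\sum_{m\in P(ab)}H_{ab}^m(\cos(\alpha-\alpha_m)),$$
which does not depend on the radii $\rho_m$.

The cosines of $(a,b,m)$ and $(b,a,m)$ are $\pm s_m+r(1-s_m^2)/(2\rho_m)+O(r^2)$, respectively. The distance $ab$ and the angles $(m,a,b)$ contribute nothing of first order in $r$. Let $V_a$ sum the penalties that involve $a$ but not $b$, evaluated at $p_a=x$, and define $V_b$ likewise. At $r=0$ we obtain
$$\partial_rW=\sum_m\frac{(1-s_m^2)\sigma_m}{2\rho_m}+\frac12u(\alpha)^\top\nabla_x(V_b-V_a),\qquad \sigma_m=\phi_{abm}'(s_m)+\phi_{bam}'(-s_m).\tag{5}$$

We use (5) in two ways. First, if $ab$ lies in an isolated triangle $\{a,b,k\}$, then $V_a$ and $V_b$ contain only distance penalties, and
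$$\partial_rW=\frac{(1-s_k^2)\sigma_k}{2\rho_k}+\sum_{m\in N}g_m(\rho_m)s_m,\qquad g_m(\rho)=\rho\,(\phi'_{am}-\phi'_{bm})(\rho^2).\tag{6}$$

Second, for any leg, let one radius $\rho_l$ tend to zero while the other radii stay fixed and distinct. Put
$$D_l^m=H_{bl}^m-H_{al}^m,\qquad h_l(\beta)=\sum_{m\in N\setminus\{l\}}D_l^m(\cos(\beta-\alpha_m)).$$
The only unbounded part of $\nabla_x(V_b-V_a)$ comes from differentiating $\alpha_l$ in the angles with leg $al$ or $bl$. We have $u(\alpha)^\top\nabla_x\alpha_l=-\sin(\alpha-\alpha_l)/\rho_l$, and the direction of $p_m-p_l$ tends to $\alpha_m$. Hence
$$2\rho_l\,\partial_rW\ \longrightarrow\ \Lambda_l:=\sigma_l\sin^2(\alpha-\alpha_l)-h_l'(\alpha_l)\sin(\alpha-\alpha_l).\tag{7}$$
So it suffices to find directions $\alpha_m$ and a nondegenerate local minimum $\alpha$ of $G$ with $\Lambda_l>0$. These give a sink whose radii can all be made as small as we wish.

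**Lemma 2.** *Let $ab$ be a leg, and suppose that $D_l^m$ is nonconstant for some $l$ and $m$. If $l\notin P(ab)$, or if $ab$ is a leaf, then $ab$ has sinks with arbitrarily small radii.*

*Proof.* The function $h_l'(\beta)$ is analytic in $\beta$ and $(\alpha_m)_{m\ne l}$. It is not identically zero. Otherwise, differentiation in $\alpha_m$ would show that the periodic function $D_l^m(\cos t)$ is affine in $t$, hence constant.

Suppose $l\notin P(ab)$. Then $\sigma_l=0$, and $G$ does not depend on $\alpha_l$. When all $\alpha_m=0$, $G$ is a strictly convex function of $\cos\alpha$ with an interior minimum, and it has two distinct nondegenerate minima. These persist under perturbation. We may thus choose $(\alpha_m)_{m\neq l}$ so that $G$ has distinct nondegenerate local minima $\alpha',\alpha''$ and $h_l'\not\equiv0$.

On some open arc of values $\beta$, the numbers $\sin(\alpha'-\beta)$ and $\sin(\alpha''-\beta)$ have opposite signs. By analyticity, this arc contains a value $\alpha_l$ with $h_l'(\alpha_l)\ne0$. One of the two minima then has $\Lambda_l>0$.

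Suppose instead that $ab$ is a leaf with $P(ab)=\{l\}$. Choose directions with $h_l'(\alpha_l)\neq0$. The minima of $G$ are $\alpha_l\pm\theta$ for some $\theta\in(0,\pi)$. They are nondegenerate, and $\sigma_l=0$ at both because the single angle has its desired value there. Again one of them has $\Lambda_l>0$. ∎

**Definition 3 (Balance).** A leg $ab$ is *balanced* if
$$P(al)\setminus\{b\}=P(bl)\setminus\{a\}\tag{8}$$
for every $l\notin P(ab)\cup\{a,b\}$ and, when $ab$ is a leaf, also for its partner $l$.

If (8) fails, then for some $m$ exactly one of $H_{al}^m$ and $H_{bl}^m$ vanishes. By Lemma 2, an unbalanced leg has a sink for every choice of admissible penalties.

### C. Relationship between balance and minimal GIWR

**Lemma 3.** *The angle graph of a minimally GIWR framework is a forest.*

*Proof.* Let $\psi_e$ be a local direction angle of the leg $e$. The row of an angle with legs $e,e'$ is a nonzero multiple of $d\psi_e-d\psi_{e'}$. These differences sum to zero around a cycle. ∎

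**Lemma 4.** *Let $\Gamma$ be a forest, let $ab$ be a leaf with partner $k$, and put $T=\{a,b,k\}$. If every leg that meets $T$ is balanced, then $T$ is an isolated triangle and two of its sides are leaves.*

*Proof.* We begin with two facts.

(a) If $z\in P(xy)$ and $y\in P(xz)$, then $xy$ and $xz$ are joined in $\Gamma$ by angles of the triangle $xyz$. This holds because any two angles of a triangle share a leg.

(b) If a leg $xy$ meets $T$, $P(xy)=\{k\}$ and $Q(xy,k)\ne\emptyset$, then $y\in P(xk)$ and $x\in P(yk)$.

To prove (b), suppose by symmetry that $x\notin P(yk)$. The only angle on $xy$ is then $(x,y,k)$, so $xy$ is a leaf. Its balance gives $P(xk)\setminus\{y\}=P(yk)\setminus\{x\}\neq\emptyset$. Hence $yk$ is a leg. Its balance at $x$ gives $P(xk)\setminus\{y\}=P(xy)\setminus\{k\}=\emptyset$, a contradiction.

*Step 1: $Q(ab,k)=\emptyset$.* Since $ab$ is a leaf, (8) holds for every $l$. Suppose $m\in Q(ab,k)$, so that $m\in P(ak)\cap P(bk)$. By (b), $b\in P(ak)$ and $a\in P(bk)$. By (a), angles of $T$ join $ak$ to $bk$. We find a second connection that uses no angle of $T$, which is impossible in a forest.

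If $k\notin Q(ab,m)$, then $(k,a,m)$ and $(k,b,m)$ belong to $\mathcal A$, and they give the connection.

If $k\in Q(ab,m)$, then (a) joins $ak$ to $am$, and $bm$ to $bk$. We are done if $(m,a,b)\in\mathcal A$. Otherwise the triangle $abm$ carries no angle. Balance of $am$ at $b$, and of $ab$ at $m$, then gives $P(am)=P(bm)=\{k\}$. Applying (b) and (a) to $am$ and to $bm$ joins $ak$ to $mk$, and $mk$ to $bk$.

Thus no side of $T$ has a partner outside $T$. The component of $ab$ in $\Gamma$ is a path on two or three sides of $T$. Write $T=\{x,y,z\}$ so that the leaves of this path are $xy$ and $xz$.

*Step 2: $T$ is isolated.* Let $l\notin T$. By Step 1, an angle on $l$ and two agents of $T$ must have its apex at $l$. Balance of $xy$ and $xz$ shows that $(l,x,y)$, $(l,x,z)$ and $(l,y,z)$ are all present or all absent. Together they would form a cycle of $\Gamma$, so all are absent.

Balance now gives $P(xl)=P(yl)=P(zl)$, and this set is disjoint from $T$. If it were nonempty, $xl$ would be a leg. Its balance at $y$ would give $P(yl)=P(xy)=\{z\}$, a contradiction. ∎

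## IV. Application to formation control: $n$-agent formations in $\mathbb R^2$

### A. Minimally GIWR formations

**Theorem 1.** *Let $(\mathcal G,\mathcal A,p^*)$ be minimally GIWR in $\mathbb R^2$, with $n\geq4$ and $\mathcal A\neq\emptyset$. For any admissible penalties, there is a nonempty open set of initial formations from which (1) does not converge to $\mathcal P^*$. The set can be chosen to consist of colliding formations, except possibly when $n=4$ and one desired position is the circumcenter of the other three.*

*Proof.* By Lemma 1, we may assume that there is no sink. All legs are then balanced. Lemmas 3 and 4 give an isolated triangle $T$ with two leaves.

Let $ab$ be either leaf, and let $k$ be its partner. At a minimum $\alpha$ of $G$ we have $\sigma_k=0$. Suppose $g_l(\rho_l)\neq0$ for some $l\notin T$ and some $\rho_l$. Choose $\alpha_l\in\{\alpha,\alpha+\pi\}$ so that $g_l(\rho_l)s_l>0$, and make all other radii small. Since $g_m(0)=0$, (6) gives a sink.

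Hence $\phi_{al}'=\phi_{bl}'$ for both leaves and every $l\notin T$. An outside agent with a distance constraint to $T$ therefore has constraints to all three agents, with equal desired distances. Its desired position is the circumcenter of $T$.

Such an agent $l$ exists, since otherwise $T$ could be translated alone. It is unique because the desired positions are distinct. Rotating $T$ about $p_l^*$ while the other agents rest preserves every constraint. Rigidity thus forces $n=4$.

Two of the five constraints lie inside $T$. They cannot be an angle and its opposite side, since the apex could then slide along the circumcircle. After relabeling $T=\{a,b,k\}$, they are either two angles, or the angle $(a,b,k)$ and the distance $ab$.

In both cases $\|z_{ak}\|$ takes finitely many values on $\mathcal P^*$, all positive. In the first case, the angles and the circumradius determine $T$. In the second, the triangle $abl$ is determined, and $p_k\neq p_a$ lies on the circle about $p_l$ and on one of two rays from $p_a$. Choose $r_0>0$ below all these values, and put
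$$v_0=\inf\{V(p):\|z_{ak}\|=r_0\}.$$
Then $v_0>0$. Indeed, a sequence in this set with $V\to0$ has a convergent subsequence modulo translations. The two constraints inside $T$ keep all legs positive in the limit. The limit would lie in $\mathcal P^*$, contrary to the choice of $r_0$.

Starting from $p^*$, contract $p_k$ toward $p_a^*$. In the two-angle case, contract $p_b$ by the same factor. The constraints inside $T$ remain satisfied, and the distances to $l$ tend to the circumradius. Thus $V\to0$ and $\|z_{ak}\|\to0$.

The open set $\{V<v_0,\ \|z_{ak}\|<r_0\}$ is therefore nonempty. No solution leaves it, so no solution in it tends to $\mathcal P^*$. ∎

### B. Non-minimally GIWR formations

We now allow any constraint set, and take quadratic penalties with fixed gains. Up to a constant,
$$H_{ij}^m(s)=\tfrac12\nu_{ij}^m(s-\gamma_{ij}^m)^2,$$
where
$$\nu_{ij}^m=w_{ijm}+w_{jim},\qquad \nu_{ij}^m\gamma_{ij}^m=w_{ijm}f_{ijm}(p^*)-w_{jim}f_{jim}(p^*).$$
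Absent constraints have gain zero, and we put $\gamma_{ij}^m=0$ if $m\notin P(ij)$. Always $|\gamma_{ij}^m|<1$.

Call $p^*$ *nonspecial* if no three points are collinear, all pairwise distances differ, and
$$\gamma_{ab}^m\neq0\ \text{ for }m\in P(ab),\qquad (D_l^m)'(t)\neq0\ \text{ for }m\in Q(ab,l),\ t\in\{0,\pm\gamma_{ab}^m\},\tag{9}$$
for all legs $ab$ and agents $l\notin\{a,b\}$.

**Lemma 5.** *Almost every $p^*$ is nonspecial. If $p^*$ is nonspecial and the leg $ab$ has no sink, then:*

*(i) $Q(ab,l)=\emptyset$ whenever $l\notin P(ab)$ or $ab$ is a leaf;*

*(ii) if $|P(ab)|\ge2$, then $Q(ab,k)=\emptyset$ for some $k\in P(ab)$.*

*Proof.* The expressions in (9) are analytic on the connected set of configurations with distinct points. It suffices to show that none vanishes identically.

Let $m\in P(ij)$, and let $p_j^*$ approach $p_i^*$ along a ray. Then $\gamma_{ij}^m$ tends to the cosine between that ray and $p_m^*-p_i^*$, which depends on the ray. So $\gamma_{ij}^m\not\equiv0$. Next,
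$$(D_l^m)'(t)=(\nu_{bl}^m-\nu_{al}^m)t-\nu_{bl}^m\gamma_{bl}^m+\nu_{al}^m\gamma_{al}^m,$$
and $t$ does not depend on $p_l^*$. If $m\in P(al)$, let $p_l^*\to p_a^*$. Only the last term has a limit that depends on the ray, so the expression is nonconstant. The case $m\in P(bl)$ is symmetric.

Statement (i) follows from (9) and Lemma 2.

For (ii), drop the subscript $ab$. Choose $k\in P(ab)$ minimizing $A=\nu^k(1-|\gamma^k|)$, and suppose $Q(ab,k)\neq\emptyset$. Choose directions with
$$\cos\alpha_k=\operatorname{sign}\gamma^k,\qquad\alpha_m=\pm\arccos\gamma^m\quad(m\ne k).$$
Then $G'(0)=0$ and
$$G''(0)=B-A,\qquad B=\sum_{m\in P(ab)\setminus\{k\}}\nu^m\big(1-(\gamma^m)^2\big).$$
We have $B>A$, because $1-\gamma^2>1-|\gamma|$ for $0<|\gamma|<1$. By (9), some term of $h_k'(\alpha_k)$ is nonzero. Changing the sign of $\alpha_m$ reverses the term of index $m$, so we can arrange $h_k'(\alpha_k)\ne0$.

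Now vary $\alpha_k$. The nondegenerate minimum $\alpha$ near $0$ persists, and implicit differentiation gives
$$\frac{d(\alpha-\alpha_k)}{d\alpha_k}=-\frac B{B-A}\ne0.$$
Thus $\sin(\alpha-\alpha_k)$ takes arbitrarily small values of both signs. One sign makes $\Lambda_k>0$ in (7), which gives a sink. ∎

**Theorem 2.** *Let $n\ge4$ and $\mathcal A\neq\emptyset$, and let the sensing graph be connected. Take quadratic penalties with any fixed gains. For almost every $p^*\in\mathbb R^{2n}$, system (1) collides from a nonempty open set of initial formations.*

*Proof.* Suppose that $p^*$ is nonspecial and there is no sink. We first observe that
$$P(xl)=\{y\}\ \text{ and }\ P(yl)=\{x\}\quad\Longrightarrow\quad P(xy)\subseteq\{l\}.\tag{10}$$
Indeed, a partner $z\neq l$ of $xy$ would give $y\in Q(xl,z)$ or $x\in Q(yl,z)$, contrary to Lemma 5(i).

Suppose $|P(ab)|\geq2$, and take $k$ from Lemma 5(ii). By symmetry, assume $(a,b,k)\in\mathcal A$. Then $P(ak)=\{b\}$. The other partners of $ab$ lie in $Q(ak,b)$, so $ak$ is not a leaf. Hence $(k,a,b)\in\mathcal A$ and $P(bk)=\{a\}$, which contradicts (10). Every leg therefore has exactly one partner.

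Let $T$ be a triangle that carries an angle. Suppose that $xl$ is a leg with $x\in T$ and $l\notin T$. Write $T=\{x,y,z\}$ with $P(xy)=\{z\}$. Lemma 5(i) gives $Q(xy,l)=\emptyset$, so $P(xl)=\{y\}$. Since $l\notin P(xy)$, the angle on $xl$ is $(l,x,y)$. Then $P(yl)=\{x\}$, and (10) is contradicted again. Thus $T$ is isolated.

By connectedness, some distance constraint $al$ has $a\in T$ and $l\notin T$. Choose a leg $ab$ of $T$ and a minimum $\alpha$ of $G$, which is nondegenerate. The desired distances are distinct, so $g_l$ is a nonconstant polynomial. A large $\rho_l$ and a suitable $\alpha_l\in\{\alpha,\alpha+\pi\}$ make (6) positive.

A sink exists after all, and Lemma 1 applies. ∎

### C. Probability of collision

The open sets found so far may be small. We now consider formations specified by angles and at most one distance, the class proposed in [1, Remark 1] for scale control. For large teams in this class, the colliding formations fill nearly all of the initial volume.

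Fix an integer $K\ge2$. In this subsection, $C$ denotes constants that depend only on $K$.

**Lemma 6.** *A minimally GIWR framework with $|\mathcal E|\le1$, sensing degrees at most $K$ and $n>K^5$ has at least $n/C$ unbalanced legs.*

*Proof.* The angle rows have rank $2n-4$. Hence a velocity field that preserves the angles and vanishes at two agents is zero. It follows that the leg graph is connected. It also has no two adjacent vertices of degree two: their four velocity coordinates would admit a nonzero choice preserving the directions of their three legs.

By Lemma 4 and connectedness, the triangle of every leaf meets an unbalanced leg. If there are $q$ unbalanced legs, then $\Gamma$ has at most $Cq$ leaves. Being a forest, it also has at most $Cq$ vertices of degree three or more.

Since $n>K^5$, every agent starts a shortest path $x_0,\dots,x_5$ in the leg graph. We claim that some leg of this path is unbalanced or has degree at least three in $\Gamma$. By the degree bound, the claim gives $n\le Cq$.

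Suppose that the claim fails. If $b,a,l$ is an induced path in the leg graph and $ab$ is balanced, then $(a,b,l)\in\mathcal A$. Otherwise we would have $l\notin P(ab)$ and $P(al)\setminus\{b\}\ne\emptyset=P(bl)$.

Each of $x_1x_2$, $x_2x_3$ and $x_3x_4$ therefore belongs to two angles along the path, and lies in no other induced path with two edges. An agent off the path that is adjacent to $x_2$ or $x_3$ must then be adjacent to all of $x_1,\dots,x_4$. This would shorten the path. So $x_2$ and $x_3$ both have degree two, which is impossible. ∎

**Theorem 3.** *For every integer $K\ge2$ there are $c,C>0$ with the following property. Let $(\mathcal G,\mathcal A,p^*)$ be minimally GIWR in $\mathbb R^2$, with $|\mathcal E|\le1$ and sensing degrees at most $K$. Let the penalties be quadratic, with the gains and any desired distance in $[1/K,K]$, and with desired cosines of absolute value at most $1-1/K$. If the initial positions are independent and uniform in the unit square, then*
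$$\Pr(\text{the solution of (1) exists on }[0,1])\le Ce^{-cn}.$$

*Proof.* We may assume $n>K^5$. We will choose a small $\delta\le1/8$ and then a small $\tau\le\delta^2$, both depending only on $K$.

*Step 1: many legs are primed.* By Lemma 6 and the degree bound, we can select at least $n/C$ unbalanced legs whose sets $N\cup\{a,b\}$ are disjoint. By Lemma 2, each has a sink with $x$ at the center of the square and all radii below $1/4$.

The constant $\delta$ in (4) can be chosen uniformly. The constraints that involve $a$ or $b$ have finitely many combinatorial types, and their gains and desired values range over a compact set. Lemma 2 applies at every point of this set, since it does not use realizability of the desired values. The strict inequalities (4) persist for nearby parameters. A finite cover gives a common $\delta$.

The selected legs are $\tau$-primed independently. Each is primed with probability at least a positive multiple of $\tau^2$, since $p_b-p_a$ must lie in a sector of radius $\delta\tau$ and opening at least $\delta$. By the Chernoff bound, at least $\kappa n$ legs are primed, except with probability at most $e^{-\kappa n/4}$. Here $\kappa=c_1\tau^2$, with $c_1>0$ depending on $K$ and $\delta$.

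Suppose that this many legs are primed and that the solution exists on $[0,\tau]$. Let $M$ be the set of agents that move farther than $\delta$ from their initial positions during this interval. Lemma 1 gives $|M|\ge\kappa n$.

*Step 2: moving agents require large clusters of short edges.* Call a sensing edge *short* if its initial length is at most $3\delta$. Let $Z$ be the set of endpoints of short edges. Let $S$ consist of $M\cup Z$ and all its sensing neighbors, and let $S'$ be a component of the sensing graph induced on $S$.

The agents of a constraint form a clique. Hence a constraint with agents both inside and outside $S'$ involves no agent of $M\cup Z$. Its pairwise distances stay in $[\delta,2]$, so its gradient is at most $C/\delta$.

Let $V'$ sum the penalties contained in $S'$. The positions $p'$ of the agents in $S'$ satisfy $\dot p'=-\nabla V'+F$, where $\|F\|^2\le C|S'|/\delta^2$. Thus $\dot V'\le-\frac12\|\dot p'\|^2+\frac12\|F\|^2$, and
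$$\int_0^\tau\|\dot p'\|^2\le2V'(p(0))+C\tau|S'|/\delta^2\le C|S'|.$$
Each agent of $M\cap S'$ contributes at least $\delta^2/\tau$ to this integral. Therefore
$$|M\cap S'|\le\varepsilon|S'|,\qquad\varepsilon=C\tau/\delta^2.\tag{11}$$

Let $U$ be the union of the components that meet $M$, and put $j=|U|\ge\kappa n$. By (11), each such component has at least $1/\varepsilon$ agents, so $U$ has at most $\varepsilon j$ components. Moreover,
$$j\le(K+1)(\varepsilon j+|Z\cap U|).$$
If $\varepsilon\le1/(2K+2)$, then $|Z\cap U|\ge j/(2K+2)$. Each agent of $Z\cap U$ lies on a short edge inside $U$. Hence $U$ contains a forest of at least $\beta j$ short edges, where $\beta=1/(4K+4)$.

*Step 3: such clusters are unlikely.* One root for each component of $U$ can be chosen in at most
$$\sum_{i\le\varepsilon j}\binom ni\le\Big(\frac{e}{\varepsilon\kappa}\Big)^{\varepsilon j}$$
ways. A breadth-first search from the roots determines $U$ through at most $Kj$ binary choices. There are at most $2^{Kj}$ choices for the forest.

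Integrating over leaves one at a time shows that a given forest with $i$ edges is entirely short with probability at most $(9\pi\delta^2)^i$. The probability that a suitable $U$ exists is thus at most
$$\sum_{j\ge\kappa n}\Big[\Big(\frac e{\varepsilon\kappa}\Big)^{\varepsilon}4^K(9\pi\delta^2)^\beta\Big]^j.$$
Choose $\delta$ with $4^K(9\pi\delta^2)^\beta\le1/4$. Then choose $\tau$ with $\varepsilon\le1/(2K+2)$ and $(e/(\varepsilon\kappa))^\varepsilon\le2$. This is possible because $\varepsilon$ is proportional to $\tau$ and $\kappa$ to $\tau^2$.

The solution therefore exists on $[0,\tau]$ with probability at most $e^{-\kappa n/4}+2^{1-\kappa n}$. ∎

## V. Application to formation control: $3$-agent formations in $\mathbb R^2$

A minimally GIWR triangle with $\mathcal A\ne\emptyset$ has two angles, or two angles and a distance, or one angle and two distances.

### A. The convergent formations

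We use the local argument of [1, Theorem 2]. Suppose that a solution exists for all time, and that its shape tends to the desired shape with size bounded above and below. Eventually the smallest singular value of $R_W$ is bounded below. Then $\dot V\le-\lambda V$ and $\|\dot p\|\le C\sqrt V$ for some positive constants. Hence $p(t)$ converges exponentially to a point of $\mathcal P^*$.

**Lemma 7.** *For three agents with two distance constraints and one right-angle constraint, every noncollinear initial formation converges exponentially to a point of $\mathcal P^*$.*

*Proof.* Let the angle be at agent 1, with cosine $s$ and penalty $\phi$. Constants may depend on $p(0)$. Regard $V$ as a function of $\xi_{ij}=\|z_{ij}\|^2$, using
$$s=\frac{\xi_{12}+\xi_{13}-\xi_{23}}{2\sqrt{\xi_{12}\xi_{13}}}.$$
With $\omega_{ij}=2\,\partial V/\partial\xi_{ij}$, system (1) reads $\dot p_i=-\sum_j\omega_{ij}z_{ij}$.

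Let the columns of $B\in\mathbb R^{3\times2}$ be an orthonormal basis of $(1,1,1)^\perp$. Put $X=[p_1\ p_2\ p_3]B$, and define $X^*$ from $p^*$ in the same way. Let $E$ be the Laplacian with weights $\omega_{ij}$, expressed in this basis. In the Frobenius norm,
$$\dot X=-XE,\qquad\|XE\|=\|\dot p\|,\qquad\frac d{dt}\log|\det X|=-\operatorname{tr}E.$$

The two distance penalties bound $\|X\|$ from above. Since $s$ is scale invariant,
$$\frac d{dt}\|X\|^2=-4\sum_{e\in\mathcal E}\phi_e'(\xi_e)\xi_e,$$
which is nonnegative when $\|X\|$ is small. So $\|X\|$ is also bounded away from zero.

The right angle gives $\xi_{12}^*+\xi_{13}^*=\xi_{23}^*$. Differentiating $s$ and using this identity, we get
$$\begin{aligned}\operatorname{tr}(X^*EX^{*\top})-\operatorname{tr}(XEX^\top)&=\sum_{i<j}\omega_{ij}(\xi_{ij}^*-\xi_{ij})\\&=-2\sum_{e\in\mathcal E}\phi_e'(\xi_e)(\xi_e-\xi_e^*)-s\phi'(s)\Big(\frac{\xi_{12}^*}{\xi_{12}}+\frac{\xi_{13}^*}{\xi_{13}}\Big)\\&\le-cV.\end{aligned}\tag{12}$$
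The last step uses convexity of the penalties and the upper bound on the sides.

Let $v$ be a unit right singular vector for the largest singular value of $X$, and let $v'$ be a unit vector orthogonal to it. Then $\|Ev\|\le C\|\dot p\|$. Since $E$ is symmetric,
$$E=(\operatorname{tr}E)\,v'v'^\top+O(\|\dot p\|).$$
Also $|\operatorname{tr}(XEX^\top)|\le C\|\dot p\|$. Because $X^*$ is invertible, $\|X^*v'\|$ lies between two positive constants. Thus (12) gives $\operatorname{tr}E\le-c'V+C'\|\dot p\|$.

Integrating, and using (2) and the monotonicity of $V$, we obtain
$$\log|\det X(t)|\ge\log|\det X(0)|+c'\,t\,V(p(t))-C'\sqrt{t\,V(p(0))}.$$
The area of the triangle is proportional to $|\det X|$, so it cannot vanish in finite time, and the solution is global. The area is bounded above, so $V\to0$. Two sides determine a right triangle with a specified right-angle vertex. The shape therefore tends to the desired one, and the local argument applies. ∎

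**Lemma 8.** *For three agents with two angle constraints and no distance constraint, every noncollinear initial formation converges exponentially to a point of $\mathcal P^*$.*

*Proof.* Let $\theta_1,\theta_2,\theta_3$ be the angles of the triangle, with the first two constrained. Let $\Delta$ be its area and $\Sigma$ the sum of its squared sides. Scale invariance of $V$ makes $\Sigma$ constant along (1).

Differentiation gives $\|\nabla\theta_i\|^2=\mu\sin^2\theta_i$, where $\mu=\Sigma/(4\Delta^2)$. The three gradients sum to zero, so
$$\nabla\theta_1^\top\nabla\theta_2=-\mu\sin\theta_1\sin\theta_2\cos\theta_3.$$
Put $\eta_i=\log\tan(\theta_i/2)$ and $Y_i=\partial V/\partial\eta_i$ for $i=1,2$. Then $Y_i$ has the sign of $\eta_i-\eta_i^*$. After rescaling time by $\mu$,
$$\eta_1'=-Y_1+qY_2,\qquad\eta_2'=-Y_2+qY_1,\qquad q=-\cos(\theta_1+\theta_2)\in(-1,1].\tag{13}$$
This system is smooth on all of $\mathbb R^2$. Triangles correspond to $\zeta:=\eta_1+\eta_2<0$, and $q=1$ exactly when $\zeta=0$. Since $\zeta'=-(1-q)(Y_1+Y_2)$, the line $\zeta=0$ is invariant and cannot be crossed.

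For almost every time,
$$\big(|\eta_1-\eta_1^*|+|\eta_2-\eta_2^*|\big)'\le-(1-|q|)(|Y_1|+|Y_2|)\le0.$$
Thus the solution of (13) is bounded. Also $V'=-(Y_1^2+Y_2^2-2qY_1Y_2)$. By LaSalle's principle, the connected limit set is either $\{\eta^*\}$ or a subset of $\{\zeta=0,\ Y_1=Y_2\}$.

On the latter set, some $\eta_i$ exceeds $\eta_i^*$, because $\eta_1^*+\eta_2^*<0$. Hence $Y_1=Y_2>0$ there. A solution approaching this set would eventually have $\zeta<0$ and $\zeta'<0$, which is incompatible with $\zeta\to0$.

Therefore $\eta\to\eta^*$. The factor $\mu$ is bounded above and below along the solution, so the solution is global in the original time. The local argument finishes the proof. ∎

### B. Classification

**Theorem 4.** *Let $(\mathcal G,\mathcal A,p^*)$ be minimally GIWR in $\mathbb R^2$ with $\mathcal A\ne\emptyset$, and take any admissible penalties. System (1) is almost globally convergent if and only if $n=3$ and one of the following holds:*

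*(i) $\mathcal E=\emptyset$;*

*(ii) $|\mathcal E|=2$ and the desired angle is $\pi/2$.*

*In these cases, every noncollinear initial formation converges exponentially. In the other three-agent cases, a nonempty open set of initial formations collides.*

*Proof.* By Theorem 1 and Lemmas 1, 7 and 8, it remains to find a sink in the other three-agent cases. We use (6) at a minimum of $G$, where $s_k$ minimizes $H_{ab}^k$.

Suppose that $ab$ is a leaf whose desired angle is not right, and that exactly one of $ak,bk$ belongs to $\mathcal E$. Then $\sigma_k=0$ and $s_k\neq0$, while $g_k$ changes sign at the desired distance. Hence $ab$ has a sink.

If $|\mathcal E|=2$ and the angle is not right, apply this observation to a leg that belongs to $\mathcal E$.

If $|\mathcal E|=1$, label the agents so that the angles are at 1 and 2. The leaves are $13$ and $23$. When $\mathcal E=\{12\}$, at least one of the two angles is not right, and its leaf has a sink.

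By symmetry, only $\mathcal E=\{13\}$ remains. The leaf $23$ has a sink unless the desired angle at 2 is right. In that case the desired angle at 1 is acute. Take $(a,b,k)=(1,2,3)$. Then $(H_{12}^3)'(0)=\phi_{123}'(0)<0$, so $s_3>0$. As $\rho_3\to\infty$, the first term of (6) tends to zero and $g_3(\rho_3)\to+\infty$. This gives a sink. ∎

**Remark 1.** Assumption 2 of [1] excludes collisions by appeal to the condition in [1, Lemma 6(v)]. That condition requires $\|p_i^*-p_j^*\|>\sum_l\|p^o-p_l^*\|$, where $p^o$ is the centroid, and the triangle inequality rules this out. Theorem 4 identifies exactly the cases in which the assumption can be dropped from [1, Theorem 5].

## VI. Examples

**Example 1.** The three-agent simulation in [1] prescribes $\|z_{12}\|^2=100$ and angles of $60^\circ$ at agents 1 and 3. Take unit gains and $(a,b,k)=(3,2,1)$. Let $\rho$ be the distance from the pair $2,3$ to agent 1. At $r=0$ and a minimum of $G$, equations (3) and (6) give
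$$\dot r=-\rho\,(100-\rho^2).$$
There is a sink for every $0<\rho<10$. The angle gains do not appear in this speed, so raising them does not remove the collision.

**Example 2.** Consider a strip of $n-2$ unit equilateral triangles. Constrain two angles in each triangle and, optionally, one side of the strip. This framework is minimally GIWR, and it is locally exponentially stable by [1]. With unit gains it satisfies Theorem 3 for $K=4$. All but an exponentially small fraction of the initial formations in the unit square collide by time 1.

## VII. Conclusion

Among planar minimally GIWR formations with an angle constraint, the gradient law is almost globally convergent only for two kinds of triangles. No choice of admissible penalties enlarges this list. For quadratic penalties and four or more agents, collisions persist under redundant constraints for almost every desired formation. Under the hypotheses of Theorem 3, they occur with probability exponentially close to one.

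These results concern (1) up to its first collision. They do not cover barrier penalties, such as the logarithmic one in [9], or rules that continue the motion through a collision. The classification in $\mathbb R^3$ remains open, since there the locked directions of a leg may form a circle and the angle graph of a minimally GIWR framework may contain cycles.
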